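\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator*{\argmax}{argmax}

\title{Multiple Kernel Learning with Any Norm on the Kernel Weights\\
in $\Ot\bigl((M/\eps)^{1/3}+1/\eps\bigr)$ Solver Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wrapper methods learn a mixture of $M$ kernels by repeatedly training a single-kernel machine. Kloft, Brefeld, Sonnenburg and Zien formulated the problem for arbitrary norms on the mixing weights, gave an algorithm for $\ell_p$-norms, and left general norms open. We give a deterministic wrapper for every compact convex set of weights and every nonnegative convex loss. It reaches relative objective error $\eps$ with $\Ot((M/\eps)^{1/3}+1/\eps)$ exact solver calls, whatever the data. For $3/\sqrt M\le\eps\le1$ this is optimal in the worst case up to logarithms, even for randomized wrappers, and the $\ell_1$-norm is a worst case. We also introduce a geometric parameter $\kappa\le\lceil M^{1/3}\rceil$ of the weight set and show that $\Ot(\kappa/\eps)$ calls suffice. At fixed accuracy, $\kappa$ is the optimal number of calls up to factors polylogarithmic in $M$ for every permutation-invariant norm, and for every set defined by polynomially many monotone separable convex constraints. The lower bounds concern methods that see the data only through the solver.
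\end{abstract}

\section{Introduction}

Kernel machines come with fast and well-tested solvers, but the kernel has to be chosen. Multiple kernel learning (MKL) automates this choice by optimizing over mixtures $\sum_m\theta_mk_m$ of $M$ given kernels \citep{Lan04}. It became practical through \emph{wrappers}, which propose weights $\theta$, train an ordinary support vector machine (SVM) on the mixture, and revise the weights. The revision has been based on semi-infinite programming \citep{Son06}, reduced gradients \citep{Rak08} and level sets \citep{Xu09}. On large samples the expensive operation is the training, so a basic measure of a wrapper is its number of solver calls.

The early methods confine $\theta$ to the simplex, which favors sparse mixtures. \citet{Klo10} showed experimentally that the best constraint depends on the task, and they formulated MKL for an arbitrary norm on $\theta$. This includes non-isotropic norms that express prior knowledge. Their closed-form update, also found by \citet{Xu10}, covers $\ell_p$-norms. They proved its convergence for $p>1$, without a rate, and asked whether the approach carries over to other norms. Since then general convex sets of weights have become a standard way to build structured regularizers \citep{Mic13}, and wrappers have been designed for individual cases such as the elastic net \citep{Cit15}. For a general set, cutting-plane methods use a number of calls that is linear in $M$ up to logarithms. We know of no published bound in this generality that is sublinear in $M$ and free of data-dependent constants.

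Such bounds do exist for regression, where a call is a weighted least squares solve, and this is the closest earlier work. The exponent $1/3$ originates in the width reduction method of \citet{Chr11}, which \citet{Chi13} extended to sums of Euclidean norms. \citet{EV19} solve $\ell_1$- and $\ell_\infty$-regression with $\Ot(M^{1/3}\eps^{-2/3}+\eps^{-2})$ solves. For $\ell_q$-regression, \citet{Adi19} obtain a logarithmic dependence on $1/\eps$ and the exponent $1/(2p+1)$, where $q=2p/(p+1)$; see also \citet{ENV25}. Lewis weights give bounds in terms of the number of unknowns instead \citep{JLS22,MP26}, and \citet{Car20} prove matching upper and lower bounds for a different oracle, which minimizes over a ball. The regression algorithms rely on the coordinatewise structure of $\ell_q$-norms. Under a general constraint, raising one weight can change the cost of all the others.

\subsection{Outline of the Results}

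We show that the exponent $1/3$ does not depend on this structure. For \emph{every} compact convex set of weights and every nonnegative convex loss, $\Ot((M/\eps)^{1/3}+1/\eps)$ calls give relative error $\eps$. Throughout, $\Ot$ hides powers of $\log(2M/\eps)$. Between calls, the algorithm maximizes separable concave functions over the weight set, cut by a few halfspaces. This work does not involve the training sample. For $\eps\ge3/\sqrt M$ the simplex already requires order $(M/\eps)^{1/3}$ calls. In this range, therefore, no norm is harder than the sparse one by more than logarithms.

Many norms are much easier, and we quantify this by a parameter $\kappa$ of the weight set. The same algorithm, with other settings, uses $\Ot(\kappa/\eps)$ calls. At fixed accuracy we prove a lower bound that matches up to logarithms for all permutation-invariant sets, and for all sets given by polynomially many monotone separable convex constraints. For the remaining sets we determine the cost within a polynomial.

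Section~\ref{sec:model} sets up the model and states the theorems, and Section~\ref{sec:inst} evaluates them for concrete norms. Sections~\ref{sec:opt} and~\ref{sec:lower} contain the algorithm and the lower bounds. Section~\ref{sec:conc} discusses limitations.

\section{Multiple Kernel Learning -- An Oracle View}\label{sec:model}

\subsection{Preliminaries}

Products, powers and inequalities of vectors are coordinatewise. We write $\|x\|_\theta^2=\sum_m\theta_mx_m^2$. Let $w=(w_1,\dots,w_M)$ range over the product of the $M$ feature spaces, which we take to be finite dimensional by the representer theorem. Let $\Phi(w)\in[0,\infty]$ be proper, convex and lower semicontinuous. The standard example is
\[
\Phi(w)=\inf_b\;C\sum_iV\Bigl(\sum_m\ip{w_m}{\psi_m(x_i)}+b,\;y_i\Bigr)
\]
for a convex loss $V\ge0$ and feature maps $\psi_m$. Training on the mixture $\theta\ge0$ means computing
\begin{equation}\label{eq:J}
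J(\theta)=\min_w\;\Phi(w)+\frac12\sum_{m=1}^M\frac{\|w_m\|^2}{\theta_m},
\end{equation}
where $0/0=0$ and $t/0=\infty$ for $t>0$. Since $\Phi\ge0$,
\begin{equation}\label{eq:scale}
\theta'\le a\theta\ \text{ and }\ a\ge1\quad\Longrightarrow\quad J(\theta)\le aJ(\theta').
\end{equation}

A \emph{weight set} is a compact convex set $\Theta\subset\R^M_+$ that contains a strictly positive vector. An example is the nonnegative part of the unit ball of any norm. The MKL problem is
\begin{equation}
J^*=\min_{\theta\in\Theta}J(\theta).\tag{P}
\end{equation}
The minimum is attained by lower semicontinuity and coercivity in $w$, and we fix a minimizer $\theta^*$. If $J^*=0$, then $\Phi(0)=0$ and every $\theta$ is optimal, so we assume $J^*>0$.

A \emph{call} at $\theta\ge0$ returns $J(\theta)$ and the minimizer $w$ in \eqref{eq:J}. A \emph{wrapper} knows $\Theta$, may call any nonnegative weights, and has no other access to $\Phi$. Let $T(\Theta,\eps)$ be the least number of calls with which some randomized wrapper, on every instance, outputs $\theta\in\Theta$ satisfying $J(\theta)\le(1+\eps)J^*$ with probability at least $1/2$.

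\subsection{The Cost of a Weight Set}

Let $\kappa(\Theta)$ be the smallest integer $N\ge1$ for which there is a strictly positive $\mu\in\Theta$ with
\begin{equation}\label{eq:kappa}
\sum_{m\in S}\frac{\theta_m}{\mu_m}\le N^3\qquad\text{for all }\theta\in\Theta\text{ and all }S\text{ with }|S|\le N .
\end{equation}
In words, no admissible mixture exceeds the baseline $\mu$ on $N$ kernels by an average factor of more than $N^2$.

\begin{theorem}[Upper bounds]\label{thm:upper}
For every weight set $\Theta$ and every $\eps\in(0,1]$ there is a deterministic wrapper that, for every $\Phi$, finds $\theta\in\Theta$ with $J(\theta)\le(1+\eps)J^*$ using
\[
O\Bigl(\min\Bigl\{\Bigl(\frac M\eps\Bigr)^{1/3}+\frac1\eps,\ \frac{\kappa(\Theta)}\eps\Bigr\}\,\log^3\frac{2M}\eps\Bigr)
\]
calls. The implied constant is absolute. The wrapper calls only points of $\Theta$ and uses only $J(\theta)$ and the norms $\|w_m\|$.
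\end{theorem}

The lower bounds need some more notation. For $x\ge0$ let
\[
\|x\|_\Theta=\inf\{t>0:\ x\le t\theta\text{ for some }\theta\in\Theta\}.
\]
This function is convex, homogeneous and monotone. If $\Theta$ comes from a monotone norm, it is that norm. Let $\bar\theta_m=\max_{\theta\in\Theta}\theta_m$, and define
\[
\varrho(\Theta)=\|\bar\theta\|_\Theta,\qquad D(\Theta)=\sup_X\E\|\widetilde X\|_\Theta .
\]
The supremum is over random vectors $X\ge0$ with $\|X\|_\Theta\le1$, and $\widetilde X$ has independent coordinates with the same marginals as $X$. Thus $D\ge1$ measures how strongly the constraint ties weights together.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $\Theta=\{\theta\ge0:\|\theta\|_1\le1\}$ and $3/\sqrt M\le\eps\le1$, then $T(\Theta,\eps)+1\ge c_0(M/\eps)^{1/3}$.
\item[(b)] If $\Theta$ is permutation invariant, then $T(\Theta,1)+1\ge c_0\,\kappa(\Theta)$.
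\item[(c)] For every weight set, $T(\Theta,1)+1\ge c_0\max\bigl\{\varrho(\Theta)^{1/3},\ \kappa(\Theta)/\sqrt{D(\Theta)}\bigr\}$.
\end{itemize}
All three hold already for the soft-margin SVM with rank-one kernels.
\end{theorem}

\subsection{Certificates in Dual Space}

A \emph{cut} is a pair $(c,y)\in\R\times\R_+^M$ such that $\Phi(w)\ge c-\sum_my_m\|w_m\|$ for all $w$. The cuts form a convex set that contains $(0,0)$. Minimizing over $w$ in \eqref{eq:J} shows that every cut gives
\begin{equation}\label{eq:minor}
J(\theta)\ge c-\tfrac12\ip\theta{y^2}\qquad\text{for all }\theta\ge0 .
\end{equation}

\begin{lemma}\label{lem:cut}
Let a call at $\theta>0$ return $w$, and put $g_m=\|w_m\|/\theta_m$. Then $\bigl(J(\theta)+\frac12\ip\theta{g^2},\,g\bigr)$ is a cut. Moreover, every cut $(c',g')$ satisfies
\begin{equation}\label{eq:bonus}
c'-\tfrac12\ip\theta{g'^2}\le J(\theta)-\tfrac12\|g'-g\|_\theta^2 .
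\end{equation}
\end{lemma}

\begin{proof}
By optimality, $(-w_m/\theta_m)_m$ is a subgradient of $\Phi$ at $w$. Hence
\[
\Phi(w')\ge\Phi(w)+\ip\theta{g^2}-\sum_mg_m\|w'_m\|\qquad\text{for all }w'.
\]
This is the first claim, because $J(\theta)=\Phi(w)+\frac12\ip\theta{g^2}$. For the second, insert $\Phi(w)\ge c'-\ip\theta{gg'}$ into the same identity and complete the square.
\end{proof}

For an SVM with dual solution $\alpha$, the number $g_m^2$ is the familiar $\alpha^\top K_m\alpha$. We will average the vectors $g$. This gives a stronger bound \eqref{eq:minor} than averaging the gradients $-g^2/2$ of $J$.

\section{Instantiations of the Bounds}\label{sec:inst}

\subsection{Arbitrary Sets}

Let $\mu$ maximize $\sum_m\log\theta_m$ over $\Theta$. This point is familiar from the factorization theorem of \citet{Loz69}. Its first-order condition reads
\begin{equation}\label{eq:loz}
\sum_m\theta_m/\mu_m\le M\qquad\text{for all }\theta\in\Theta,
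\end{equation}
so $\kappa\le\lceil M^{1/3}\rceil$. Choosing instead $\mu\ge\bar\theta/\varrho$ gives $\kappa\le\lceil\varrho^{1/2}\rceil$. At fixed accuracy and up to logarithms, the cost of every weight set therefore lies between $\varrho^{1/3}$ and $\min\{\varrho^{1/2},M^{1/3}\}$.

\subsection{Permutation-Invariant Norms}

Let $\one_N$ have $N$ ones followed by zeros. If $\Theta$ is permutation invariant, then
\begin{equation}\label{eq:sym}
\kappa(\Theta)=\min\bigl\{N:\ \|\one_M\|_\Theta\le N^2\|\one_N\|_\Theta\bigr\}.
\end{equation}
Indeed, the maximum of the left side of \eqref{eq:kappa} is convex and symmetric in $\mu$. So the best $\mu$ is the largest constant vector in $\Theta$, namely $\one_M/\|\one_M\|_\Theta$. Averaging over the permutations of $S$ shows that $\max_\theta\sum_{m\in S}\theta_m=N/\|\one_N\|_\Theta$ for $|S|=N$. This proves \eqref{eq:sym}, and gives the following costs at fixed accuracy, up to logarithms.
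\begin{center}
\begin{tabular}{l|l}
Constraint on $\theta\ge0$ & Order of $\kappa$\\\hline
$\|\theta\|_p\le1$ & $M^{1/(2p+1)}$\\
$\|\theta\|_\infty\le1$ and $\|\theta\|_1\le k$, with $1\le k\le M$ & $\min\{(M/k)^{1/2},M^{1/3}\}$\\
the $k$ largest weights sum to at most $1$ & $k^{1/3}$
\end{tabular}
\end{center}
Weighted versions have the same cost, since rescaling a coordinate only rescales a kernel.

\subsection{Systems of Separable Constraints}

Suppose a weight set has the form
\[
\Theta=\Bigl\{\theta\ge0:\ \sum_mf_{im}(\theta_m)\le1\text{ for }i=1,\dots,k\Bigr\}
\]
with convex nondecreasing $f_{im}$ and $f_{im}(0)=0$. This covers arbitrary overlapping budgets and intersections of weighted $\ell_p$-balls. We claim that $D(\Theta)\le3+\log k$.

Each sum $Y_i=\sum_mf_{im}(\widetilde X_m)$ has independent terms in $[0,1]$ and mean at most $1$. Hence $\E e^{Y_i}\le e^{e-1}$ and $\E\max_iY_i\le e-1+\log k$. Convexity gives $\|\widetilde X\|_\Theta\le\max\{1,\max_iY_i\}$, and the claim follows. For $k$ polynomial in $M$, the cost at fixed accuracy is thus $\kappa$ up to logarithms, without any symmetry.

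\subsection{Non-Isotropic Norms}

The case singled out by \citet{Klo10} is $\Theta=\{\theta\ge0:\theta^\top Q\theta\le1\}$ with $Q$ positive definite. Scale $Q$ so that its eigenvalues lie in $[1,r]$. With $\mu=\one_M/\sqrt{rM}$, the left side of \eqref{eq:kappa} is at most $\sqrt{NrM}$. Hence
\[
\kappa=O\bigl(\min\{(rM)^{1/5},\,M^{1/3}\}\bigr).
\]
For $Q=I+(r-1)\one_M\one_M^\top/M$ we have $\|\one_N\|_\Theta^2=N+(r-1)N^2/M$, and \eqref{eq:sym} shows that this order is attained. It is therefore, up to logarithms, the worst-case cost at fixed accuracy of a non-isotropic norm with condition number $r$.

\section{Optimization Strategy}\label{sec:opt}

The algorithm maintains weights and a cut, and it shrinks the gap between them. A \emph{state} $(\K,\theta,c,y)$ consists of a compact convex set $\K\subset\Theta$ containing $\theta^*$, a strictly positive $\theta\in\K$, and a cut $(c,y)$. Its \emph{gap} is
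\[
J(\theta)-c+\max_{u\in\K}\tfrac12\ip u{y^2},
\]
which is at least $J(\theta)-J^*$ by \eqref{eq:minor}. The work is divided into phases.

\begin{proposition}[One phase]\label{prop:phase}
Let $(\K,\nu,c,y)$ be a state with gap at most $\Delta$, where $\Delta>0$. Let $R,B\ge1$ satisfy
\begin{equation}\label{eq:RB}
\sum_m(u_m/\nu_m-R)_+\le B\qquad\text{for all }u\in\K .
\end{equation}
Put $\delta=\min\{1,\Delta/J(\nu)\}$ and $U=R+B/M$. Then
\[
O\Bigl(\Bigl(\frac1\delta+\Bigl(\frac R\delta\Bigr)^{1/2}+\Bigl(\frac B\delta\Bigr)^{1/3}\Bigr)\log^2\frac{2MRB}\delta\Bigr)
\]
calls produce a state with the same $\K$ and gap at most $\Delta/4$, whose weights $\theta$ satisfy
\begin{equation}\label{eq:dom}
\sum_m\frac{\theta^*_m}{\theta_m}\le\max\Bigl\{\sum_m\frac{\theta^*_m}{\nu_m},\ 160\,M\log(16U)\Bigr\}.
\end{equation}
\end{proposition}

A phase contracts a smoothed duality gap, in the spirit of the excessive gap technique of \citet{Nes05}. It predicts the solver's next answer, as optimistic online methods do \citep{RS13}, and it searches for its step size, as in \citet{MS13}. Two further ingredients handle a general $\Theta$. The first is a smoothing whose curvature can be bounded coordinate by coordinate on any convex set. The second is \eqref{eq:dom}: the output is nearly optimal and also does not underweight $\theta^*$ too much, so it can serve as the baseline of the next phase.

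\subsection{Smoothing the Constraint}

Replace $\theta_m$, $w_m$ and $y_m$ by $\theta_m/\nu_m$, $w_m/\sqrt{\nu_m}$ and $y_m\sqrt{\nu_m}$. This preserves objective values, cuts and ratios of weights, so we may assume $\nu=\one:=\one_M$. Then $\K\subset[0,R+B]^M$, and $\sum_mu_m\le MU$ on $\K$. Set
\[
\Lambda=\log(2+B),\quad s=\frac\delta{64},\quad\alpha=\frac s\Lambda,\quad
\beta=\frac\Delta{64\Lambda B},\quad\gamma=\frac\Delta{64M\log(16U)},
\]
and for $0\le t\le R+B$ define
\[
\omega(t)=t-\alpha\int_0^t\log(1+x/R)\,dx,\qquad\chi(t)=\int_0^t\bigl(\log(x/R)\bigr)_+\,dx .
\]
On this interval,
\[
1-s\le\omega'\le1,\qquad\omega''(t)=-\frac{\alpha}{t+R},\qquad0\le\chi(t)\le\Lambda(t-R)_+ .
\]
We replace $\frac12\ip u{y^2}$ by
\[
F(u,y)=\frac12\sum_m\omega(u_m)y_m^2-\pi(u),\qquad
\pi(u)=\sum_m\Bigl(\beta\chi(u_m)+\gamma\log\frac U{u_m}\Bigr).
\]
The function $F$ is strictly concave in $u$, and its maximizer over $\K$ is strictly positive. The inequality of arithmetic and geometric means and \eqref{eq:RB} give, for $u\in\K$,
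\begin{equation}\label{eq:pen}
\pi(u)\ge0,\qquad\text{and}\qquad\pi(u)\le\Delta/32\ \text{ if }u\ge\one/16 .
\end{equation}
Write $I(u,v)=\sum_m\bigl(u_m/v_m-1-\log(u_m/v_m)\bigr)\ge0$.

\begin{lemma}\label{lem:smooth}
Let $v$ maximize $F(\cdot,y)$ over $\K$, and let $\|h\|_\infty\le\rho:=\sqrt{\alpha\beta/2}$. Then for all strictly positive $u\in\K$,
\[
F(u,y+h)+\gamma I(u,v)\le F(v,y+h)+\frac6\alpha\sum_m(v_m+R)h_m^2 .
\]
\end{lemma}

\begin{proof}
Let $P_m\ge0$ and $Q_m\ge0$ be the first-order Taylor remainders at $u_m$ of the convex functions $-\omega$ and $\chi$, expanded around $v_m$. The first-order condition for $v$ gives
\[
F(u,y)-F(v,y)\le-\sum_m\bigl(\tfrac12y_m^2P_m+\beta Q_m\bigr)-\gamma I(u,v).
\]
Passing from $y$ to $y+h$ adds $\sum_m(\omega(u_m)-\omega(v_m))(y_mh_m+h_m^2/2)$ to the left side. Since $\omega$ is $1$-Lipschitz, it suffices to show in each coordinate, with the index dropped, that
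\begin{equation}\label{eq:scalar}
|u-v|\bigl(|yh|+\tfrac12h^2\bigr)-\tfrac12y^2P-\beta Q\le\frac6\alpha(v+R)h^2 .
\end{equation}
Put $a=\max\{u,v\}+R$. Then $P\ge\alpha(u-v)^2/(2a)$, so $|u-v||yh|-\frac12y^2P\le ah^2/\alpha$. Also $\frac12|u-v|h^2\le ah^2/\alpha$ and $\beta\ge2h^2/\alpha$. The left side of \eqref{eq:scalar} is therefore at most $(2h^2/\alpha)(a-Q)$.

Let $b=\max\{v,R\}$. If $u\ge b$, then $Q=u\log(u/b)-u+b\ge u-2b$, by the inequality $x\log x\ge2x-e$. If $u<b$, then $\max\{u,v\}\le b$. In both cases $a-Q\le2b+R\le3(v+R)$, which proves \eqref{eq:scalar}.
\end{proof}

\subsection{The Wrapper}

A phase starts from $\theta=\one$. We write $g$ for the vector of Lemma~\ref{lem:cut} at the current $\theta$. The smoothed gap is
\[
\Gamma=\max_{u\in\K}\Gamma(u),\qquad\Gamma(u)=J(\theta)-c+F(u,y).
\]
Initially $\Gamma\le\Delta$, by \eqref{eq:pen}. Let $\tau_0=\min\{\alpha,\sqrt{\alpha/R}\}/48$. We will see that $\theta\ge\one/16$ before every step. This implies
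\begin{equation}\label{eq:tau}
48\,\tau^2(t+R)\le\alpha(\theta_m+\tau t)\qquad\text{for }0\le\tau\le\tau_0\text{ and }t\ge0 .
\end{equation}

A \emph{trial} with step size $\tau\in[0,\tau_0]$ costs one call and proceeds as follows. Define
\[
z_m(t)=\frac{\theta_mg_m+\tau t\,y_m}{\theta_m+\tau t},\qquad\tilde y_m(t)=(1-\tau)y_m+\tau z_m(t).
\]
Here $z_m(t)$ is our prediction of the next $g_m$ if kernel $m$ receives the extra weight $\tau t$. Compute
\begin{equation}\label{eq:resp}
v=\argmax_{u\in\K}\;G_\tau(u),\qquad
G_\tau(u)=\frac12\sum_m\int_0^{u_m}\omega'(t)\,\tilde y_m(t)^2\,dt-\pi(u).
\end{equation}
Call the solver at $\theta'=(1-\tau)\theta+\tau v$, and let $(c',g')$ be the resulting cut. The prediction error is $d_m=g'_m-z_m(v_m)$.

Problem \eqref{eq:resp} is strictly concave, because each integrand is nonincreasing. This is clear if $g_m\ge y_m$. If $g_m<y_m$, then $\tilde y_m\ge y_m/2$ and $\tilde y_m'(t)\le\tau^2y_m/(\theta_m+\tau t)$, so \eqref{eq:tau} gives
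\[
(\log\tilde y_m^2)'\le\frac{4\tau^2}{\theta_m+\tau t}\le\frac\alpha{t+R}\le-(\log\omega')' .
\]

\begin{algorithm}[h]
\caption{\emph{One phase, in coordinates where the initial weights are $\one$.}}\label{alg}
\begin{algorithmic}[1]
\WHILE{$\Gamma>\Delta/16$}
\STATE Run the trial with $\tau=\tau_0$.
\STATE If $\tau\|d\|_\infty>\rho$, bisect on $[0,\tau_0]$ until a trial has $\rho/2\le\tau\|d\|_\infty\le\rho$.
\STATE Using the last trial, set $(c,y)\leftarrow(1-\tau)(c,y)+\tau(c',g')$ and $(\theta,g)\leftarrow(\theta',g')$.
\ENDWHILE
\STATE Return $\theta$ and the cut $(1-s)(c,y)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} states the phase. Appendix~\ref{app} shows that each bisection takes $O(\log(2MRB/\delta))$ trials.

\subsection{Convergence Proof}

\begin{lemma}\label{lem:step}
Suppose $\theta\ge\one/16$ before a step, and mark quantities after the step by $+$. Then for all strictly positive $u\in\K$,
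\[
\Gamma^+(u)+\gamma I(u,v)\le(1-\tau)\Gamma-\tfrac18\|d\|_\theta^2 .
\]
\end{lemma}

\begin{proof}
We have $J(\theta')=c'-\frac12\ip{\theta'}{g'^2}$. Splitting $\theta'$ into its two parts and using \eqref{eq:bonus} gives
\begin{equation}\label{eq:s1}
J(\theta')\le(1-\tau)\Bigl(J(\theta)-\frac12\|g'-g\|_\theta^2\Bigr)+\tau c'-\frac\tau2\ip v{g'^2}.
\end{equation}
Next, $(y^+)^2=(1-\tau)y^2+\tau g'^2-\tau(1-\tau)(g'-y)^2$. Since $\pi(v)\ge0$ and $(1-s)t\le\omega(t)\le t$,
\begin{equation}\label{eq:s2}
F(v,y^+)\le(1-\tau)F(v,y)+\frac\tau2\ip v{g'^2}-\frac{\tau(1-\tau)(1-s)}2\|g'-y\|_v^2 .
\end{equation}
Finally, let $\tilde y=(\tilde y_m(v_m))_m$. The gradients of $G_\tau$ and $F(\cdot,\tilde y)$ agree at $v$, so $v$ also maximizes $F(\cdot,\tilde y)$ over $\K$. We have $y^+=\tilde y+\tau d$ and $\tau\|d\|_\infty\le\rho$. Lemma~\ref{lem:smooth} and \eqref{eq:tau} yield
\begin{equation}\label{eq:s3}
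F(u,y^+)+\gamma I(u,v)\le F(v,y^+)+\tfrac18\|d\|^2_{\theta+\tau v}.
\end{equation}
Add \eqref{eq:s1}--\eqref{eq:s3} and subtract $c^+$. As $(1-\tau)(1-s)\ge1/2$, we obtain
\[
\Gamma^+(u)+\gamma I(u,v)\le(1-\tau)\Gamma(v)
-\tfrac14\bigl(\|g'-g\|_\theta^2+\tau\|g'-y\|_v^2\bigr)+\tfrac18\|d\|^2_{\theta+\tau v}.
\]
The number $z_m(v_m)$ is the mean of $g_m$ and $y_m$ with weights $\theta_m$ and $\tau v_m$. By Jensen's inequality, the term in large parentheses is at least $\|d\|^2_{\theta+\tau v}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
\emph{Number of calls.} Let $\Pi$ be the product of the factors $1-\tau$ over the steps made so far. By induction with Lemma~\ref{lem:step}, $\theta\ge\Pi\one$ and $\Gamma\le\Pi\Delta$. Another step is made only if $\Gamma>\Delta/16$. In that case $\Pi>1/16$, so $\theta\ge\one/16$ as required.

Consider any initial run of steps after which the loop continues. Its step sizes satisfy $\sum\tau\le\log16$, so $O(1/\tau_0)$ of them equal $\tau_0$. Each of the other $k$ steps has $\|d\|_\infty\ge\rho/(2\tau)$ and thus lowers $\Gamma$ by at least $\alpha\beta/(1024\tau^2)$. The total decrease is at most $\Delta$. H\"older's inequality over these $k$ steps gives
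\[
k^3\le\Bigl(\sum\tau\Bigr)^2\sum\tau^{-2}=O\Bigl(\frac\Delta{\alpha\beta}\Bigr)=O\Bigl(\frac{B\Lambda^2}\delta\Bigr).
\]
Since $1/\tau_0=O(\Lambda/\delta+\sqrt{R\Lambda/\delta})$, multiplying by the cost of a bisection gives the stated count.

\emph{The gap.} At any time during the phase, put
\[
H(u)=(1-s)c-\tfrac12(1-s)^2\ip u{y^2}.
\]
Since $(1-s)(c,y)$ is a cut, $H\le J$ everywhere. Take $u\in\K$ with $H(u)\le J^*$, and let $u^\circ=(15u+\one)/16$. Then $H(u^\circ)\le J(\one)$. Using \eqref{eq:pen} and $sJ(\one)\le\Delta/64$, we get
\[
c-F(u^\circ,y)\le\frac{H(u^\circ)}{1-s}+\frac\Delta{32}\le H(u^\circ)+\frac\Delta{16}.
\]
Moreover $H$ is affine, and $H(\one)\le J(\one)\le J^*+\Delta\le J(\theta)+\Delta$. Therefore
\begin{equation}\label{eq:compare}
\Gamma(u^\circ)\ge\frac{15}{16}\bigl(J(\theta)-H(u)\bigr)-\frac\Delta8 .
\end{equation}
At the end of the phase let $u$ minimize $H$ over $\K$. This choice is admissible because $\theta^*\in\K$. Since $\Gamma\le\Delta/16$, the returned state has gap $J(\theta)-H(u)\le\Delta/5$.

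\emph{Inequality \eqref{eq:dom}.} Apply \eqref{eq:compare} after any step, with $u=\theta^*$. It gives $\Gamma^+(u^\circ)\ge-\Delta/8$. By Lemma~\ref{lem:step},
\[
I(u^\circ,v)\le\frac{9\Delta}{8\gamma}=72M\log(16U).
\]
Now $x-1-\log x\ge x/2-1$ and $\theta^*\le\frac{16}{15}u^\circ$, so $\sum_m\theta_m^*/v_m\le160M\log(16U)$. The final $\theta$ is a convex combination of $\one$ and the points $v$. As $\theta\mapsto\sum_m\theta^*_m/\theta_m$ is convex, \eqref{eq:dom} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We give one schedule of phases for each term of the minimum. Both start from the state $(\Theta,\mu,0,0)$ with $\Delta=J(\mu)$, and both keep the gap at most $\Delta$. They stop once $\Delta\le\eps J(\theta)/2$, at which point $J(\theta)\le J^*/(1-\eps/2)\le(1+\eps)J^*$.

\emph{First term.} Take $\mu$ from \eqref{eq:loz}, so that $J(\mu)\le MJ^*$ by \eqref{eq:scale}. Let $R=1$ and $B=2000M$. We maintain the invariant $\sum_m\theta^*_m/\theta_m\le B$, which holds initially. Before each phase, intersect $\K$ with the halfspace
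\[
\Bigl\{u:\ \sum_mu_m/\theta_m\le B\Bigr\}.
\]
This keeps $\theta$ and $\theta^*$ in $\K$, does not increase the gap, and ensures \eqref{eq:RB} with $\nu=\theta$. Run the phase and divide $\Delta$ by $4$. The invariant is preserved by \eqref{eq:dom}, because $160\log(16\cdot2001)<2000$. There are $O(\log(2M/\eps))$ phases, each with $\delta\ge\eps/2$, which gives the first term.

\emph{Second term.} Take $\mu$ from \eqref{eq:kappa} with $N=\kappa$, so that $J(\mu)\le\kappa^3J^*$. For $u\in\Theta$, fewer than $\kappa$ of the ratios $u_m/\mu_m$ exceed $\kappa^2$. Hence $\sum_m(u_m/\mu_m-\kappa^2)_+\le\kappa^3$. Keep $\K=\Theta$ throughout.

Before each phase, replace $\theta$ by $\nu=(1-\eps/8)\theta+(\eps/8)\mu$. By \eqref{eq:scale}, this raises $J$ by at most $\eps J(\theta)/4\le\Delta$. Condition \eqref{eq:RB} now holds with $R=8\kappa^2/\eps$ and $B=8\kappa^3/\eps$. Run the phase with gap bound $2\Delta$, and then halve $\Delta$. Again there are $O(\log(2M/\eps))$ phases, each with $\delta\ge\eps/2$. Each costs $O((\kappa/\eps)\log^2(2M/\eps))$ calls.
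\end{proof}

\section{Lower Bounds}\label{sec:lower}

As in classical oracle lower bounds \citep{NY83}, we hide a chain of which each call uncovers only a few links. Each training example has one useful kernel. A component shared by all examples keeps the later ones away from the margin, so that the solver does not reveal their kernels.

\subsection{A Chain of Hidden Kernels}

Let $P$ be a distribution on $\{1,\dots,M\}$, and let $a\in\R^M$ be strictly positive. Suppose that
\begin{equation}\label{eq:P}
a_m\le\bar\theta_m\ \text{ whenever }P_m>0,\qquad
\sum_mP_m\theta_m/a_m\le\zeta\ \text{ for all }\theta\in\Theta .
\end{equation}
In this subsection we rescale the coordinates so that $a=\one$. Put $f_m=\sqrt{P_m/\zeta}$. Then $f\le\one$, and $\ip\theta{f^2}\le1$ on $\Theta$.

Choose an integer $n$ and a number $A\ge1$ such that $\eta=6A^2\zeta$ satisfies $n\eta\le1$. Draw $m_1,m_2,\dots$ independently from $P$. The training set has one negative example, at the origin of $\R^M$, and the positive examples
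\[
x_t=(1+t\eta)f+Ae_{m_t},\qquad t=1,\dots,n,
\]
where $e_m$ is the $m$th unit vector. Kernel $m$ is the linear kernel of coordinate $m$. We use the hinge loss with $C=2$; any other $C>0$ is obtained by rescaling the features. Minimizing over the bias gives
\[
\Phi(w)=2\Bigl(2-\min_{t\le n}\ip w{x_t}\Bigr)_+ .
\]
Indeed, for any bias the negative example and the worst positive example together cost at least this much, and the bias $1-\min_t\ip w{x_t}$ attains it.

\begin{lemma}\label{lem:chain}
Suppose a randomized wrapper makes at most $n/8-1$ calls. With probability at least $3/4$, its output $\theta\in\Theta$ satisfies $J(\theta)\ge2/(1+2n\eta)^2$.
\end{lemma}

\begin{proof}
Fix any $\theta\ge0$, and call an index $t$ \emph{light} if $\theta_{m_t}\le2\zeta\ip\theta{f^2}$. The right side is twice the mean of $\theta_m$ under $P$, so a fresh index is light with probability at least $1/2$.

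Let $t\le n$ be light. Let $w$ solve \eqref{eq:J} for the truncated sample that omits $x_{t+1},\dots,x_n$. The optimality condition gives $w=\theta\sum_{j\le t}\lambda_jx_j$ with $\lambda_j\ge0$. In particular $w\ge0$ and $\ip wf\ge\ip\theta{f^2}\sum_j\lambda_j$. All entries of the examples are at most $3A$, so
\[
Aw_{m_t}\le3A^2\theta_{m_t}\sum_j\lambda_j\le\eta\ip wf .
\]
Consequently
\begin{equation}\label{eq:hidden}
\ip w{x_t}\le\bigl(1+(t+1)\eta\bigr)\ip wf,
\end{equation}
and the right side is at most $\ip w{x_j}$ for every $j>t$. Restoring the omitted examples thus leaves the loss at $w$ unchanged, and it cannot lower the loss elsewhere. So $w$ also solves the full problem, and the answer to the call depends only on $m_1,\dots,m_t$.

If $\theta\in\Theta$, the Cauchy--Schwarz inequality gives $\ip wf^2\le\sum_mw_m^2/\theta_m$. Together with \eqref{eq:hidden}, this shows that a light index $t\le n$ forces
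\[
J(\theta)\ge\min_{x\in\R}\Bigl\{2\bigl(2-(1+2n\eta)x\bigr)_++\frac{x^2}2\Bigr\}=\frac2{(1+2n\eta)^2}.
\]

Treat the output as one more call. Let $t_0=0$, and let $t_i$ be the first index after $t_{i-1}$ that is light for call $i$. By induction, call $i$ is determined by the wrapper's randomness and $m_1,\dots,m_{t_{i-1}}$. Hence $\E(t_i-t_{i-1})\le2$. The last $t_i$ has mean at most $n/4$, so by Markov's inequality it is at most $n$ with probability at least $3/4$.
\end{proof}

Let $\mathcal S=\{m_1,\dots,m_n\}$, with indicator vector $\one_{\mathcal S}$.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:P}. Let $L\ge1$ satisfy $100n^2L\zeta\le1$, and suppose that $\|a\one_{\mathcal S}\|_\Theta\le L$ with probability at least $7/8$. Then $T(\Theta,1)+1>n/8$.
\end{lemma}

\begin{proof}
Rescale to $a=\one$ and take $A^2=1/(12n\zeta)$. Then $A\ge1$ and $2n\eta=1$. By Lemma~\ref{lem:chain}, a wrapper with at most $n/8-1$ calls has $J(\theta)\ge1/2$ with probability at least $3/4$.

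The vector $w=(2/A)\one_{\mathcal S}$ has zero loss. If some point of $\Theta$ dominates $\one_{\mathcal S}/L$, it follows that $J^*\le2nL/A^2=24n^2L\zeta<1/4$. So the wrapper fails with probability at least $5/8$ on the random instance, and hence on some fixed instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each case we show $T+1>n/8$ for an $n$ of the required order. We may assume $n\ge8$, since otherwise $T+1\ge1$ suffices.

\emph{Part (a).} Take $P$ uniform, $a=\one$ and $\zeta=1/M$, so that $f=\one$. Let $n=\lfloor(M/\eps)^{1/3}/5\rfloor$ and $A=3\eps n$. Then
\[
A\ge\tfrac8{15}(M\eps^2)^{1/3}\ge1,\qquad2n\eta=108\,\eps^2n^3/M\le\eps .
\]
The vector $w=2\cdot\one_{\mathcal S}/(|\mathcal S|+A)$ has zero loss. With weights $w/\|w\|_1$ it gives $J^*\le\frac12\|w\|_1^2\le2/(1+3\eps)^2$. By Lemma~\ref{lem:chain}, a wrapper with at most $n/8-1$ calls has
\[
J(\theta)/J^*\ge(1+3\eps)^2/(1+\eps)^2>1+\eps
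\]
with probability at least $3/4$.

\emph{Part (b).} Scale $\Theta$ so that $\bar\theta=\one$. Take $P$ uniform, $a=\one$, $\zeta=1/\|\one_M\|_\Theta$ and $L=\|\one_n\|_\Theta$. With $N=\kappa-1$, formula \eqref{eq:sym} gives $\|\one_M\|_\Theta>N^2\|\one_N\|_\Theta$. So Lemma~\ref{lem:cover} applies with $n=\lfloor N/10\rfloor$.

\emph{Part (c), first term.} By duality for the monotone function $\|\cdot\|_\Theta$, there is $\lambda\ge0$ with $\ip\lambda{\bar\theta}=\varrho$ and $\ip\lambda\theta\le1$ on $\Theta$. Take $a=\bar\theta$, $P=\lambda\bar\theta/\varrho$ and $\zeta=1/\varrho$. The triangle inequality permits $L=n$, so Lemma~\ref{lem:cover} applies with $n=\lfloor\varrho^{1/3}/5\rfloor$.

\emph{Part (c), second term.} Let $N=\kappa-1$ and $n=\lfloor N/(120\sqrt D)\rfloor$. We first extract $P$ and $a$ from the failure of \eqref{eq:kappa} at $N$.

Fix a strictly positive $\theta^0\in\Theta$. Let $\mathcal X$ be the convex hull of the vectors $\theta\one_S$ with $\theta\in\Theta$ and $|S|\le N$. The function $\sum_mx_m/\mu_m$ is linear in $x\in\mathcal X$ and convex in $\mu\in(\Theta+\theta^0)/2$. By the minimax theorem it has a saddle point $(x,\mu)$, and its value $Z$ exceeds $N^3$ because $N<\kappa$. The first-order condition for $\mu$ gives
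\begin{equation}\label{eq:saddle}
\sum_mx_m\theta_m/\mu_m^2\le2Z\qquad\text{for all }\theta\in\Theta .
\end{equation}
Write $x=\E X$, where $X$ is a random vector of the form $\theta\one_S$. Put
\[
a_m=\frac{Z\mu_m}{2N},\qquad X'_m=X_m\,\mathbb I\{X_m\ge a_m\},\qquad q_m=\frac{\E X'_m}{a_m}.
\]
We have $\sum_mx_m/a_m=2N$. The truncation removes at most $N$ from this sum, since $X$ has at most $N$ nonzero entries. So $\sum_mq_m\ge N$. Let $P$ be proportional to $q$. If $P_m>0$ then $a_m\le\bar\theta_m$, and \eqref{eq:saddle} gives
\[
\sum_m\frac{P_m\theta_m}{a_m}\le\frac1N\sum_m\frac{x_m\theta_m}{a_m^2}\le\frac{8N}Z\le\frac8{N^2}.
\]
Thus \eqref{eq:P} holds with $\zeta=8/N^2$.

It remains to bound $\|a\one_{\mathcal S}\|_\Theta$. Draw from $P$ a Poisson number of indices with mean $2n$. Let $Y_m=a_m$ if $m$ is drawn, and $Y_m=0$ otherwise. The $Y_m$ are independent, and $\Pr(Y_m=a_m)\le2nP_m\le q_m$. Since $X'_m\in\{0\}\cup[a_m,\infty)$, every convex nondecreasing function $\varphi$ satisfies
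\[
\E\varphi(X'_m)\ge\varphi(0)+q_m\bigl(\varphi(a_m)-\varphi(0)\bigr)\ge\E\varphi(Y_m).
\]
Replace the coordinates of $Y$, one at a time, by independent copies of the $X'_m$. No replacement decreases the expected value of $\|\cdot\|_\Theta$, so $\E\|Y\|_\Theta\le D$.

By Chebyshev's inequality, at least $n$ indices are drawn with probability at least $1/2$. Hence $\E\|a\one_{\mathcal S}\|_\Theta\le2D$, and Markov's inequality permits $L=16D$. Finally $100n^2L\zeta\le12800/14400<1$, so Lemma~\ref{lem:cover} applies. \qed

\section{Conclusion}\label{sec:conc}

A single wrapper handles every norm on the kernel weights and every nonnegative convex loss, with a number of solver calls bounded independently of the data. For $\eps\ge3/\sqrt M$ its worst-case cost is optimal up to logarithms and is already forced by the $\ell_1$-norm. At fixed accuracy, $\kappa$ gives the cost, up to logarithms, of each permutation-invariant norm and of each polynomial-size system of monotone separable convex constraints.

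The results have four limitations.

First, we count exact calls and assume exact solutions of the auxiliary concave programs. We have not analyzed inexact solvers or run experiments. The bound $\Ot(\kappa/\eps)$ also needs the baseline $\mu$ of \eqref{eq:kappa}. This vector depends only on $\Theta$ and is uniform in the symmetric case, but we give no efficient way to find it in general.

Second, the lower bounds do not apply to interleaved methods, which read the kernel matrices directly.

Third, we have not determined the worst case for $\eps<3/\sqrt M$, nor the dependence on $\eps$ for each individual norm. For $\ell_q$-regression with $q>1$ it is known to be logarithmic \citep{Adi19}.

Fourth, $\kappa$ is not the cost of every weight set. If $\Theta$ is the convex hull of the indicators of $W$ large disjoint groups, then $\kappa$ is of order $\sqrt W$. The problem, however, is $\ell_1$-norm MKL with $W$ summed kernels, which takes about $W^{1/3}$ calls. A formula that also covers sets with tied weights remains open.

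\appendix
\section{The Step Size Search}\label{app}

We show that line~3 of Algorithm~\ref{alg} takes $O(\log(2MRB/\delta))$ trials. Put $\hat J=J(\one)+\Delta\le2\Delta/\delta$ and $W=R+B$.

\emph{Bounds on the vectors.} Every call of the phase has weights at least $\one/32$, and so has value at most $32J(\one)$ by \eqref{eq:scale}. Since $\ip\theta{g^2}\le2J(\theta)$, every returned vector satisfies $\|g\|_2^2=O(\hat J)$.

For the initial cut, the gap bound gives $\frac12\|y\|_2^2\le\Delta+c-J(\one)$. Inequality \eqref{eq:minor} for the cut $(c,y)/2$ gives $c\le2J(\one)+\frac14\|y\|_2^2$. Hence $\|y\|_2^2\le4\hat J$. By convexity, $\|y\|_2^2=O(\hat J)$ throughout the phase.

\emph{Continuity in $\tau$.} Compare two trials with step sizes $\tau_1,\tau_2$ and maximizers $v^1,v^2$. The value $\tilde y_m(t)$ lies between $y_m$ and $g_m$, and
\[
|\partial_\tau\tilde y_m(t)|=\frac{\theta_m^2|g_m-y_m|}{(\theta_m+\tau t)^2}\le|g_m-y_m| .
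\]
Therefore $\|\nabla G_{\tau_1}(u)-\nabla G_{\tau_2}(u)\|_1=O(\hat J|\tau_1-\tau_2|)$. The function $G_{\tau_1}(u)-\gamma\sum_m\log u_m$ is concave. Combining this with the first-order conditions for $v^1$ and $v^2$ gives
\[
\gamma\sum_m\frac{(v^1_m-v^2_m)^2}{v^1_mv^2_m}
\le\bigl\langle\nabla G_{\tau_2}(v^2)-\nabla G_{\tau_1}(v^2),\,v^2-v^1\bigr\rangle
=O(W\hat J|\tau_1-\tau_2|).
\]
So $\|v^1-v^2\|_\infty^2=O(W^3\hat J|\tau_1-\tau_2|/\gamma)$.

Since $\one/16\le\theta\le W\one$, both $\theta'_m$ and $z_m(v_m)/\hat J^{1/2}$ are $O(W)$-Lipschitz functions of $(\tau,v_m)$. Let $\theta^1,\theta^2$ be the two called points and $g^1,g^2$ the returned vectors. Adding \eqref{eq:bonus} in both directions gives
\[
\|g^1-g^2\|^2_{\theta^1+\theta^2}\le\bigl\langle\theta^2-\theta^1,\,(g^1)^2-(g^2)^2\bigr\rangle
=O(\hat J\,\|\theta^1-\theta^2\|_\infty).
\]
It follows that $\tau\mapsto\tau\|d\|_\infty/\rho$ is H\"older continuous with exponent $1/4$ and a constant polynomial in $M$, $R$, $B$ and $1/\delta$.

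\emph{The bisection.} This function vanishes at $0$, and it exceeds $1$ at $\tau_0$ whenever the search is run. The bisection keeps an interval with value below $1/2$ at its left end and above $1$ at its right end. By H\"older continuity, such an interval has at least inverse polynomial length. A midpoint with value in $[1/2,1]$ is therefore found within $O(\log(2MRB/\delta))$ halvings. \qed

\end{document}
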